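# A Short Proof of the High-Probability Regret Bound of EXP4.P

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit EXP4.P, the contextual bandit algorithm of Xu and Klabjan, and give a short, elementary proof of its high-probability regret bound. Earlier analyses of such algorithms accumulate the second-order terms of the exponential update over the whole game and then need a separate argument to control their sum. We show that the algorithm's uniform exploration cancels the random part of these terms at every step and on every sample path. The algorithm and its parameters are unchanged, the bound is smaller, and no uniform expert is required. Bounds for sub-Gaussian rewards follow by truncation, and the same cancellation shortens the analysis of EXP3.P.

## 1 Introduction

In a contextual bandit with expert advice, a player repeatedly consults $N$ experts, pulls one of $K$ arms, and sees only the reward of that arm. Performance is measured by regret, the amount by which the player's total reward falls short of that of the best expert. EXP-type algorithms exploit by weighting the experts exponentially in their estimated rewards, and they explore by occasionally pulling a uniformly random arm.

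Xu and Klabjan [6] propose such an algorithm, EXP4.P, in which experts of small weight also receive a bonus. Their main theorem [6, Theorem 1] bounds its regret with high probability for rewards in $[0,1]$, and their bounds for EXP4.P with unbounded rewards rest on it. The proof takes several pages and assumes that one expert always recommends the uniform distribution.

That assumption is used to handle the second-order term in the growth of the total weight. This term is large when an unlikely arm is pulled. In exactly that case, however, a substantial part of the arm's probability comes from uniform exploration, which lowers the first-order term. The usual analysis discards this decrease. We keep it and find that it pays for the second-order term. The theorem then follows from the definition of the sampling probabilities, two Taylor inequalities and one use of Markov's inequality.

Section 2 describes earlier proofs, and Section 3 states the algorithm and the results. Appendices A and B contain complete proofs, with the main theorem proved in A.1–A.3. Appendix C compares the arguments.

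## 2 Literature Review

Auer, Cesa-Bianchi, Freund and Schapire [1] introduce EXP3.P and EXP4. They also introduce the plan that we follow: show that the estimates with their bonuses are optimistic, and track the logarithm of the total weight. For EXP3.P they bound the accumulated second-order terms by a multiple of the largest optimistic estimate, and then absorb that multiple into the other side of the inequality. For EXP4 they bound these terms through a uniform expert. The proof in [6] combines the two devices.

Beygelzimer, Langford, Li, Reyzin and Schapire [2] analyze an earlier algorithm, also named Exp4.P, with a different bonus. Their bound $6\sqrt{KT\ln(N/\delta)}$ has a better dependence on $N$, but it does not apply to the algorithm of [6]. Their proof uses both devices and a Freedman-type inequality.

The simplest related proofs that we know are those of Bubeck and Cesa-Bianchi [3, Section 3.2] and Neu [5]. The former treat EXP3.P and prove optimism by an exponential moment with a fixed parameter [3, Lemma 3.1]; see also [4, Chapter 6]. Our Lemma 1 adapts that argument. Their proof retains the absorption step. Neu changes the estimator and needs neither uniform exploration nor a uniform expert, but applies concentration a second time to the accumulated terms. He uses an identity similar to the one behind our inequality (3). With losses, its correction term adds to the second-order term instead of offsetting it.

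Our contribution is the cancellation in Lemma 2, which we have not seen in earlier analyses. No result from these works is assumed below.

## 3 Regret Bounds

Let $T$ be the horizon. At step $t$, the environment chooses a context, advice vectors $\xi_1(t),\dots,\xi_N(t)$ and a reward vector $r^t$. Each $\xi_i(t)=(\xi_i^j(t))_{j\le K}$ is a probability distribution on the arms. These choices may be random and may depend on the past. The player sees the advice, draws an arm $a_t$ with fresh randomness, and receives $y_t=r^t_{a_t}$. We write

$$
z_i(t)=\sum_{j=1}^K\xi_i^j(t)\,r_j^t,\qquad G_i=\sum_{t=1}^T z_i(t),\qquad R_T=\max_i G_i-\sum_{t=1}^T y_t .
$$

We denote by $E_t$ the expectation given everything that precedes the draw of $a_t$, including $r^t$. The notation $O^*$ hides factors logarithmic in $T$.

### 3.1 Contextual Bandits and EXP4.P Algorithm

#### 3.1.1 EXP4.P Algorithm

Given $\alpha>0$ and $\gamma\in(0,1)$, put

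$$
\eta=\frac{\gamma}{3K},\qquad \beta=\frac{\alpha}{\sqrt{NT}} .
$$

The exploration probability $\gamma/K$ of each arm is thus $3\eta$. In this notation, Algorithm 1 of [6] is the following.

**Algorithm 1 (EXP4.P).** Start with equal weights $w_i(1)>0$. For $t=1,\dots,T$:

1. Set $W_t=\sum_i w_i(t)$ and $q_i(t)=w_i(t)/W_t$.
2. Draw $a_t$ from the distribution $p_j(t)=(1-\gamma)\sum_i q_i(t)\,\xi_i^j(t)+3\eta$.
3. Set $\hat x(t)=y_t/p_{a_t}(t)$. For every expert $i$, set
$$
\hat z_i(t)=\xi_i^{a_t}(t)\,\hat x(t),\qquad b_i(t)=\frac{\beta}{q_i(t)+3\eta},\qquad g_i(t)=\hat z_i(t)+b_i(t).
$$
4. Update $w_i(t+1)=w_i(t)\,e^{\eta g_i(t)}$.

A particular common initial weight is specified in [6], but its value does not affect the play.

#### 3.1.2 Bounded Rewards

**Theorem 1.** *Let $r^t\in[0,1]^K$ for all $t$, and let $K,N\ge2$ and $0<\delta<1$. Run EXP4.P with*

$$
\gamma=\sqrt{\frac{3K\ln N}{T\left(\frac{2N}{3}+1\right)}}\le\frac12,\qquad \alpha=2\sqrt{K\ln\frac{NT}{\delta}} .
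$$

*For any family of experts, with probability at least $1-\delta$,*

$$
R_T\le B:=2\sqrt{3KT\Big(\frac{2N}{3}+1\Big)\ln N}+4\sqrt{KNT\ln\frac{NT}{\delta}} . \tag{1}
$$

*Moreover, $E[R_T]\le B$.*

Theorem 1 contains [6, Theorem 1]. The bound there has the same first term, a second term that is $K$ times larger, and an additional term $8NK\ln(NT/\delta)$. It also assumes a uniform expert.

The proof starts from the identity $y_t=p_{a_t}(t)\,\hat x(t)$ and uses it twice. First, it shows that $\beta\hat z_i(t)$ never exceeds twice the bonus, which gives optimism. Second, it bounds the first- and second-order terms of the weight update together.

#### 3.1.3 Linear and Stochastic Contextual Bandits with Unbounded Rewards

Two unbounded models are studied in [6].

- In the stochastic model, the vectors $r^t$ are i.i.d. with sub-Gaussian coordinates. We put $\rho_t=\|r^t\|_\infty$.
- In the linear model, $r_j^t=c_t^\top\theta_j+\nu_j^t$ with $\|c_t\|,\|\theta_j\|\le1$. The noise vectors $\nu^t$ are independent, with uniformly sub-Gaussian coordinates. We put $\rho_t=1+\|\nu^t\|_\infty$.

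In both models the $\rho_t$ are independent and $\|r^t\|_\infty\le\rho_t$. A union bound over the arms gives constants $C,c>0$ with $P(\rho_t>u)\le Ce^{-cu^2}$ for all $t$ and $u\ge0$.

As in the proofs of [6], rewards are truncated at a level $\Delta>0$ and rescaled before the bounded theorem is applied. Precisely, the algorithm receives $\phi(y_t)$, where

$$
\phi(u)=\min\Big\{1,\ \max\Big\{0,\ \frac{u+\Delta}{2\Delta}\Big\}\Big\}.
$$

The regret $R_T$ is still measured in the original rewards.

**Theorem 2.** *In either model, run EXP4.P on the rescaled rewards with the parameters of Theorem 1.*

*(a) If $P(\rho_t>\Delta)\le\varepsilon<1$ for all $t$, then $R_T\le2\Delta B$ with probability at least $(1-\delta)(1-\varepsilon)^T$.*

*(b) We have $E[R_T]\le2\Delta B+\sqrt{\pi/c}\;TCe^{-c\Delta^2}$.*

Part (a) gives the regret bound of [6, Theorem 5]. With $\Delta=\ln T$, one may take $\varepsilon=T^{-a}$ for any fixed $a>2$ once $T$ is large, and both bounds are then $O^*(\sqrt T)$. This recovers the bounds on $R_T$ and $E[R_T]$ in [6, Theorems 2, 3, 6 and 7]. Part (b) also bounds the pseudo regret $\max_iE[G_i]-\sum_tE[y_t]$. We make no claim about the variant of pseudo regret in which the best expert is chosen anew at each step.

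### 3.2 MAB and EXP3.P Algorithm

The cancellation also applies to the multi-armed bandit (MAB) problem. EXP3.P [1] is obtained from Algorithm 1 by taking $N=K$, letting expert $j$ always recommend arm $j$, and replacing the bonus by $b_j(t)=\beta/p_j(t)$. Bounds of the following form are known [1, 3]. We include this one so that the proofs can be compared on the same algorithm.

**Theorem 3.** *Let the rewards lie in $[0,1]$, and let $0<\gamma,\delta<1$ and $0<\beta\le2$. With probability at least $1-\delta$, EXP3.P satisfies*

$$
R_T\le\frac{\ln K}{\eta}+\gamma T+K\beta T+\frac{\ln(K/\delta)}{\beta}. \tag{2}
$$

## Appendix A. Proof of results in Section 3.1

Let the rewards lie in $[0,1]$ and let $\gamma\le\frac12$. We omit $t$ within a single step. Multiplying the definition of $p_{a_t}$ by $\hat x$ gives $y=(1-\gamma)\sum_iq_i\hat z_i+3\eta\hat x$. All terms are nonnegative, so

$$
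\sum_i q_i\hat z_i+3\eta\hat x\ \le\ \frac{y}{1-\gamma}\ \le\ y+2\gamma\ \le\ 2 . \tag{3}
$$

Both lemmas follow from this inequality.

**Lemma 1.** *The random variable $D=\max_i\big(G_i-\sum_{t=1}^Tg_i(t)\big)$ satisfies $E[e^{\beta D}]\le N$.*

**Lemma 2.** *If $N\beta\le1$, then at every step and on every sample path,*

$$
\frac1\eta\ln\frac{W_{t+1}}{W_t}\le y_t+2\gamma+(N+1)\beta .
$$

### A.1 Proof of Lemma 1

Since $\hat z_i\le\hat x$, inequality (3) gives $(q_i+3\eta)\hat z_i\le2$, that is, $\beta\hat z_i\le2b_i$. Also $E_t[\hat z_i]=\sum_jp_j\,\xi_i^jr_j/p_j=z_i\le1$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain

$$
E_t\big[e^{-\beta\hat z_i}\big]\le E_t\big[1-\beta\hat z_i+\beta b_i\hat z_i\big]\le1-\beta z_i+\beta b_i\le e^{\beta(b_i-z_i)} .
$$

Both $z_i$ and $b_i$ are fixed before the draw, so $E_t[e^{\beta(z_i-g_i)}]\le1$. By the tower property, $E\big[e^{\beta(G_i-\sum_tg_i(t))}\big]\le1$. Summing over $i$ proves the lemma. ∎

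### A.2 Proof of Lemma 2

The bonus satisfies $q_ib_i\le\beta$ and $3\eta b_i\le\beta$. By (3) and $N\beta\le1$,

$$
\sum_iq_ig_i\le\sum_iq_i\hat z_i+N\beta\le3,\qquad 3\eta\max_ig_i\le3\eta\hat x+\beta\le3 .
$$

In particular, $0\le\eta g_i\le1$. We apply $e^u\le1+u+u^2$ for $0\le u\le1$, and then $\ln(1+v)\le v$, to $W_{t+1}/W_t=\sum_iq_ie^{\eta g_i}$. This gives

$$
\begin{aligned}
\frac1\eta\ln\frac{W_{t+1}}{W_t}
&\le\sum_iq_ig_i+\eta\sum_iq_ig_i^2\\
&\le\sum_iq_ig_i+3\eta\max_ig_i\\
&\le\Big(\sum_iq_i\hat z_i+3\eta\hat x\Big)+(N+1)\beta .
\end{aligned}
$$

By (3), the expression in large parentheses is at most $y+2\gamma$. ∎

### A.3 Proof of Theorem 1

The second term of $B$ equals $2N\beta T$. If $N\beta>1$, then $R_T\le T\le B$ and we are done. Otherwise we sum Lemma 2 over $t$. For every $i$,

$$
\frac{W_{T+1}}{W_1}\ge\frac{w_i(T+1)}{W_1}=\frac1N\,e^{\eta\sum_tg_i(t)},
$$

and therefore

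$$
R_T\le\frac{\ln N}{\eta}+2\gamma T+(N+1)\beta T+D . \tag{4}
$$

By Lemma 1 and Markov's inequality, $D\le\ln(N/\delta)/\beta$ with probability at least $1-\delta$. The choices of $\gamma$ and $\alpha$ give

$$
2\gamma T\le\Big(\frac{2N}3+1\Big)\gamma T=\frac{\ln N}{\eta}=\sqrt{3KT\Big(\frac{2N}3+1\Big)\ln N}
$$

and

$$
(N+1)\beta T+\frac{\ln(N/\delta)}{\beta}\le\Big(N+1+\frac{N}{4K}\Big)\beta T\le2N\beta T .
$$

This proves (1). Lemma 1 and Jensen's inequality give $E[D]\le(\ln N)/\beta$, so (4) also yields $E[R_T]\le B$. ∎

### A.4 Proof of Theorem 2

Let $\bar R_T$ be the regret for the rewards $\phi(r_j^t)\in[0,1]$. Each $r_j^t$ differs from $2\Delta\phi(r_j^t)-\Delta$ by at most $(\rho_t-\Delta)_+$. Hence

$$
R_T\le2\Delta\bar R_T+2\sum_{t=1}^T(\rho_t-\Delta)_+ . \tag{5}
$$

Condition on the entire sequence $(r^t)$ in the stochastic model, or $(\nu^t)$ in the linear model. This sequence is independent of the player's randomization, so Theorem 1 applies conditionally to $\bar R_T$. The sequence also determines the sum in (5). Under the hypothesis of (a), that sum vanishes with probability at least $(1-\varepsilon)^T$, which proves (a).

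For (b), take expectations in (5) and use $E[\bar R_T]\le B$ together with

$$
E[(\rho_t-\Delta)_+]\le\int_0^\infty Ce^{-c(\Delta+u)^2}\,du\le\tfrac12\sqrt{\pi/c}\;Ce^{-c\Delta^2}.
$$

∎

## Appendix B. Proof of results in Section 3.2

**Proof of Theorem 3.** Here $p_j=(1-\gamma)q_j+3\eta$ and $p_jg_j=y\,\mathbf 1_{j=a_t}+\beta\le3$. Thus $\eta g_j\le1$ and $(1-\gamma)q_jg_j\le3$. The expansion used in A.2 gives

$$
\frac{1-\gamma}{\eta}\ln\frac{W_{t+1}}{W_t}\le\sum_j(1-\gamma)q_jg_j(1+\eta g_j)\le\sum_j\big((1-\gamma)q_j+3\eta\big)g_j=y+K\beta .
$$

Summing over $t$ as in A.3, we obtain

$$
(1-\gamma)\Big(\max_jG_j-D-\frac{\ln K}{\eta}\Big)\le\sum_ty_t+K\beta T .
$$

The calculation in A.1 still applies, because $\beta\hat z_j\le b_j$. Hence $D\le\ln(K/\delta)/\beta$ with probability at least $1-\delta$. Since $\max_jG_j\le T$, inequality (2) follows. ∎

## Appendix C. Contribution

The table shows how each analysis handles the two parts of the proof.

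| Analysis | Optimism | Second-order terms | Uniform expert |
|---|---|---|---|
| EXP4.P [6] | Exponential moment with a random, time-varying parameter | Accumulated, then absorbed into the largest optimistic estimate | Required |
| Exp4.P [2] | Freedman-type inequality | Accumulated, then absorbed | Required |
| EXP3.P [3] | Exponential moment with a fixed parameter | Accumulated, then absorbed | Not applicable |
| Implicit exploration [5] | Exponential moment for a modified estimator | Accumulated, then bounded by a second use of concentration | Not required |
| This paper | Exponential moment with a fixed parameter | Random part cancelled within each step | Not required |

Applying the method of [3] to EXP4.P would shorten the optimism argument of [6], but it would leave the accumulated second-order terms to be controlled. Lemma 2 removes that stage of the proof. The uniform expert, the absorption argument and its side condition $(1+2N/3)\gamma\le1$ all belong to that stage in [6], and none of them is needed here.
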